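\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\De}{\mathbb{D}_e}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GT}{\mathcal{G_T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Sel}{Sel}

\title{Topology Learning of Complex-Valued Networked Linear Dynamical Systems
on Arbitrary Directed Graphs with Cyclostationary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering the interaction graph of a dynamical network from its outputs is a
basic task in monitoring and control. For complex-valued networks with
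cyclostationary inputs, Doddi, Deka and Salapaka recover the topology by a
phase test. The test needs non-adjacent nodes to have at most one common
child, or the phases of the gains to be aligned across common children. In this
article we remove both conditions. For every directed graph, every assignment
of phases, and all causal stable node dynamics and input spectra that satisfy
an explicit non-coincidence condition, one algorithm returns the exact topology
for almost all gain magnitudes. Direct feedthrough and algebraic loops are
allowed, and the period of the inputs is not needed. The algorithm also returns
the directions and transfer functions of the links, except in two specified
kinds of source components. In the second part, we show that when a bidirected
network does meet the condition on common children, a $2\times2$ determinant
recovers the topology with no phase assumption on the links. An example shows
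that no method can avoid an exceptional set of gains on general graphs.
\end{abstract}

\section{INTRODUCTION}

Power grids, buildings, neuronal circuits and climate fields are often modeled
as agents that drive each other through linear filters. The graph of these
interactions tells an operator how a disturbance will travel, and it is often
unknown. Active methods find it by perturbing the system. Passive methods, the
subject of this article, use only the recorded outputs. The unmeasured inputs
are then typically colored and seasonal, and signals such as voltage phasors or
spatial Fourier modes are complex-valued.

The support of the inverse power spectral density gives the moral graph, which
joins neighbors and also nodes with a common child \cite{MS}. When all links
are strictly causal, one-step prediction gives the directed graph \cite{MS}.
In the same spirit, Hayden, Yuan and Gon\c{c}alves \cite{HYG} identify strictly
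proper networks from the minimum-phase spectral factor, and Wakhloo and Mizera
\cite{WM26} give an inversion formula for links with no zero-lag component.
These arguments use a known point at which all the links vanish. Dimovska and
Materassi \cite{DM} allow direct feedthrough if every feedback loop contains a
delay.

The phase test needs no delays. Talukdar et al.\ \cite{Tal} observed that, for
nonnegative gains, the spurious edges of the moral graph have a
frequency-independent phase. The test was extended to cyclostationary inputs in
\cite{Dod19}, and its sample complexity for stationary inputs was studied in
\cite{Dod22}. The closest work to ours is that of Doddi, Deka and Salapaka
\cite[Theorems 3.2--3.4]{DDS}, who treat complex gains $b_{kj}$. They recover
the undirected topology, outside a set of parameters of measure zero, under
either of two conditions:
\begin{enumerate}[label=(C\arabic*),nosep]
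\item two non-adjacent nodes have at most one common child;
\item the phase of $b_{ki}/b_{kj}$ is the same for all common children $k$ of
$i$ and $j$.
\end{enumerate}
Condition (C1) excludes even a square mesh. Where (C1) fails, (C2) holds only
for a null set of phases. Without them the test reports false edges
(Section~\ref{sec:results}).

\textbf{Contribution:} Theorem~\ref{thm:main} recovers the topology without
(C1) or (C2). The graph, the phases, the node dynamics and the input spectra
are fixed and unknown, and only the magnitudes of the gains are generic. Thus
identical nodes and identical input spectra are covered. The conclusion is also
stronger than that of \cite{DDS}, since it includes directions and transfer
functions. For instance, every link is identified in a connected bidirected
network whose topology is not complete. Theorem~\ref{thm:rank} goes in the
other direction: for bidirected networks satisfying (C1), it allows each link
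its own dynamics. Unlike the phase test, our methods use causality and the
spectrum at all frequencies, together with a non-coincidence condition
(Assumption~\ref{ass:nc}). All nodes are observed throughout.

The main difficulty is that the spectrum determines the network equations only
up to an unknown unitary matrix. Zero restrictions and orthogonality are a
standard way to fix such a matrix when the zero pattern is known \cite{RWZ}.
Here the pattern is the unknown. We show that each true equation lies on a
computable rational curve, and that missing links single out finitely many
points of these curves. A scaling symmetry then shows that two such points are
orthogonal only if they combine disjoint sets of true equations.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:learn} contains the
two theorems, Section~\ref{sec:results} gives examples, and
Section~\ref{sec:concl} concludes. Supporting proofs and the algorithm are in
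the appendices.

\textbf{Notation:} $A'$ and $A^*$ are the transpose and conjugate transpose,
and $\iota=\sqrt{-1}$. Vectors in $\C^m$ are rows, $\delta_k$ is the $k$th
coordinate vector, and $p\perp q$ means $pq^*=0$. The support of a vector is
the set of its nonzero coordinates. A \emph{line} is a nonzero vector up to a
complex multiple. We write $\De=\{|z|>1\}\cup\{\infty\}$.

\section{Networked system with cyclostationary inputs}\label{sec:model}

A filter is \emph{stable} if it is causal and its complex impulse response is
absolutely summable. Consider the networked linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_k(t)=\sum_{j\ne k}(h_{kj}*x_j)(t)+e_k(t),\qquad k=1,\dots,m,
\end{equation}
with transfer matrix $H(z)=[h_{kj}(z)]$ and $h_{kk}=0$. The LDS is stable if
the entries of $H$ and of $G=(I-H)^{-1}$ are stable. Its output is then the
column $x=G*e$. No condition is placed on the zero pattern of $H(\infty)$.

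The \emph{generative graph} $\G$ has edge set
$\E=\{(k,j):h_{kj}\not\equiv0\}$. For $(k,j)\in\E$ we write $j\to k$, and call
$j$ a parent of $k$ and $k$ a child of $j$. The \emph{topology} $\GT$ is
obtained by forgetting directions. We write $j\preceq k$ if $j=k$ or a directed
path leads from $j$ to $k$. A \emph{component} is a strongly connected
component. It is a \emph{source} if no edge enters it from outside.

The inputs $e_k$ have zero mean, are mutually uncorrelated, and are wide sense
cyclostationary: $\mathbb E[e_k(t+n)\overline{e_k(t)}]$ has a period $T$ in
$t$. We use only the time-averaged correlation
\[
\bar R_x(n)=\lim_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E[x(t+n)x(t)^*],
\]
as in the theory of quasi-stationary signals \cite{Ljung}. Its definition does
not involve $T$. We assume that $\bar R_{e_k}$ has a spectral density $\phi_k$
with $\log\phi_k$ integrable. This allows, for example, white noise that is
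switched on once per period, whose lifted spectrum in the sense of \cite{DDS}
is singular.

We use the spectral factorization theorem \cite{WM57,Roz}. A square matrix $F$
with entries in the Hardy space $H^2(\De)$ is \emph{outer} if
\[
\log|\det F(\infty)|=\frac1{2\pi}\int_0^{2\pi}\log|\det F(e^{\iota\omega})|\,
d\omega>-\infty .
\]
An outer $F$ is invertible at every point of $\De$. Every integrable
$\Phi\succeq0$ with $\log\det\Phi$ integrable equals $FF^*$ on the unit circle
for an outer $F$, which is unique up to a constant unitary right factor. In
particular $\phi_k=|s_k|^2$ with $s_k$ outer. Define
\begin{equation}\label{eq:M}
M(z)=\diag\big(s_k(z)\big)^{-1}\big(I-H(z)\big),\qquad z\in\De .
\end{equation}

\begin{lem}\label{lem:factor}
For a stable LDS, $\bar R_x$ has the spectral density
$\Phi=G\diag(\phi_k)G^*$. This density has an outer factor, and every outer
factor $F$ satisfies $F(z)^{-1}=UM(z)$ on $\De$ for a constant unitary $U$.
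\end{lem}

The proof is in Appendix~\ref{app:factor}.

\section{Learning $\GT$ for an arbitrary generative graph}\label{sec:learn}

\emph{Given the averaged spectrum $\Phi$ of a stable LDS \eqref{eq:lds}, find
$\GT$, and where possible $\G$ and $H$.} By Lemma~\ref{lem:factor}, the task is
to recover the rows of $M$ from $UM$.

\begin{assum}\label{ass:node}
The links entering a node share its dynamics: $h_{kj}(z)=b_{kj}g_k(z)$, with
$b_{kj}\in\C$ and $g_k$ stable.
\end{assum}

In \cite{DDS} the ratios $h_{ki}/h_{kj}$ are assumed to have constant phase,
and they are treated as constants in the proofs of Theorems 3.3 and 3.4.
Assumption~\ref{ass:node} is this constant-ratio model. It includes the
differential equations considered in \cite{DDS,Tal}. If $k$ has no parent then
$g_k$ plays no role, and we set $g_k=z^{-1}$.

\begin{assum}\label{ass:nc}
For all nodes $k,l$, the function $g_ks_l/s_k$ is not constant.
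\end{assum}

For $l=k$ this says that $g_k$ is not static. In general, a violation requires
$g_k$ to have no zero in $\De$ and $|g_k|^2$ to be exactly proportional to
$\phi_k/\phi_l$. Hence Assumption~\ref{ass:nc} holds in each of these cases:
\begin{enumerate}[label=(\roman*),nosep]
\item The $g_k$ are non-constant and the $\phi_k$ are proportional to each
other, as for white inputs with periodic variances.
\item Each $g_k$ has a delay or another zero in $\De$, and the inputs are
arbitrary.
\item The LDS is the Tustin discretization $S_kx_k=\sum_jb_{kj}x_j+p_k$ of
\cite{DDS}, in which every $1/S_k$ vanishes at $z=-1$, and the averaged spectra
of all the $p_k$, or of all the $e_k=p_k/S_k$, are bounded above and away from
zero.
\end{enumerate}

\subsection{A matrix pencil that contains the nodal equations}

Put $u_k=1/s_k$ and $v_k=g_k/s_k$, so that $M_{kk}=u_k$ and
$M_{kj}=-b_{kj}v_k$ for $j\neq k$. Call a pair $z_1,z_2\in\De$
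\emph{admissible} if all $v_k(z_2)\ne0$ and the numbers
\[
\lambda_k=\frac{v_k(z_1)}{v_k(z_2)},\qquad \mu_l=\frac{u_l(z_1)}{u_l(z_2)}
\]
satisfy $\lambda_k\ne\mu_l$ for all $k,l$. By Assumption~\ref{ass:nc}, the
analytic function $v_k(z_1)u_l(z_2)-v_k(z_2)u_l(z_1)$ is not identically zero.
So almost every pair is admissible, and the pair can be drawn at random.

From an outer factor $F$ of $\Phi$, compute
\begin{equation}\label{eq:pencil}
A_a=F(z_a)^{-1}\ \ (a=1,2),\qquad P(\lambda)=A_1-\lambda A_2,\qquad
Q(\lambda)=P(\lambda)^{-1},\qquad R(\lambda)=Q(\lambda)A_2 .
\end{equation}
Here $R$ is the resolvent of $F(z_2)F(z_1)^{-1}$. This product, in which $U$
cancels, is also used in \cite{WM26}. Let $q_k(\lambda)$ be row $k$ of
$Q(\lambda)$. We evaluate $Q$, $R$ and $q_k$ only where $P(\lambda)$ is
invertible.

Algorithm 1, given in Appendix~\ref{app:alg}, uses three notions, all
computable from \eqref{eq:pencil}.
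\begin{itemize}
\item A \emph{seed} of a component $C$ is a line $q_k(\lambda)$ with $k\in C$
and $R_{kj}(\lambda)=0$ for some $j\in C\setminus\{k\}$.
\item For a finite set $\LL$ of lines, $\Sel(\LL)$ consists of those $p\in\LL$
for which the members of $\LL$ not orthogonal to $p$ are pairwise
non-orthogonal.
\item A line $p$ is \emph{eligible} for node $k$ if $pP(\lambda)$ is a nonzero
multiple of $\delta_k$ for some $\lambda\in\C$.
\end{itemize}
The algorithm reads the components from $R$. In each component it forms lists
of lines $q_k(\lambda)$, reduces them by $\Sel$, and matches the remaining
lines with nodes for which they are eligible.

Replacing $F$ by $FU$ multiplies each $q_k(\lambda)$ and each row of $F(z_2)$
on the right by $U$. It changes neither their inner products, nor $R$, nor the
products $q_k(\lambda)F(z)^{-1}$. The algorithm uses nothing else, so \emph{in
the analysis we take $U=I$}, that is, $A_a=M(z_a)$. Row $k$ of the pencil is
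then
\begin{equation}\label{eq:row}
\delta_kP(\lambda)=u_k(z_2)(\mu_k-\lambda)\,\delta_k
-v_k(z_2)(\lambda_k-\lambda)\sum_{j\ne k}b_{kj}\delta_j .
\end{equation}
At $\lambda=\lambda_k$ the second term vanishes and the first does not. Thus,
if $P(\lambda_k)$ is invertible, there is $c_k\ne0$ with
\begin{equation}\label{eq:true}
q_k(\lambda_k)=c_k\delta_k,\qquad
R_{kj}(\lambda_k)=-c_kv_k(z_2)\,b_{kj}\quad(j\ne k).
\end{equation}
So the curve $q_k$ passes through the line $\delta_k$, which extracts the true
equation of node $k$. The value $\lambda_k$ is unknown, and it remains to
recognize this point.

\subsection{Identifying the true equations}

Fix the graph, the $g_k$, the $\phi_k$, an admissible pair, and arbitrary
phases $\theta_{kj}$. Write
\[
b_{kj}=r_{kj}e^{\iota\theta_{kj}},\qquad r\in(0,\infty)^{\E}.
\]
The matrices $A_a=M(z_a)$ are defined by \eqref{eq:M} for every $r$, whether or
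not the LDS is stable. A property holds for \emph{generic} $r$ if it holds
outside the zero set of a nonzero polynomial in $r$. That set is closed and has
measure zero. The next two lemmas are proved in Appendix~\ref{app:generic}.

\begin{lem}\label{lem:regular}
For generic $r$ the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Every $P(\lambda_k)$ is invertible.
\item $Q_{kj}\not\equiv0$ if and only if $j\preceq k$. For $j\ne k$, also
$R_{kj}\not\equiv0$ if and only if $j\preceq k$.
\end{enumerate}
\end{lem}

Call $r$ \emph{regular} if (a) and (b) hold. For regular $r$, call the pair
$(k,\lambda)$ and the line $q_k(\lambda)$ \emph{marked} if
\[
Q_{kj}(\lambda)=0\ \text{ for some } j\preceq k,\qquad\text{or}\qquad
R_{kj}(\lambda)=0\ \text{ for some } j\preceq k,\ j\ne k .
\]
These are nonzero rational functions with numerators of degree less than $m$,
so there are at most $2m^3$ marked pairs. Every seed is marked.

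\begin{lem}\label{lem:orth}
For generic $r$, the point $r$ is regular and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item Two marked lines are orthogonal if and only if their supports are
disjoint.
\item Let $p,\tilde p$ be orthogonal seeds of a source component $C$. If
$k\in C$ and $q_k(\lambda)$ is orthogonal to both, then $(k,\lambda)$ is
marked.
\end{enumerate}
\end{lem}

Part (a) makes the selection a combinatorial matter. The rule $\Sel$ picks the
simplicial vertices of the non-orthogonality graph. The same device finds
source nodes from marginal independences in \cite{TIL}.

\begin{lem}\label{lem:sel}
Suppose Lemma~\ref{lem:orth}(a) holds at $r$. Let $\LL$ be a set of marked
lines supported in a node set $C$, with $\delta_k\in\LL$ for all $k\in C$. Then
$\Sel(\LL)=\{\delta_k:k\in C\}$.
\end{lem}

\begin{proof}
The lines not orthogonal to $\delta_k$ all have $k$ in their support, so they
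are pairwise non-orthogonal. Hence $\delta_k$ is selected. If the support of
$p$ contains two nodes $k\ne l$, then $\delta_k$ and $\delta_l$ are orthogonal
to each other and not to $p$. Hence $p$ is not selected.
\end{proof}

Call a component \emph{exceptional} if it is a source with at least two nodes
and either
\begin{enumerate}[label=(E\arabic*),nosep]
\item its edges form a single directed cycle, or
\item all its nodes, except possibly one, have every other node of the
component as a parent.
\end{enumerate}
In case (E2) the topology of the component is complete. An acyclic graph has no
exceptional component. Neither does a connected bidirected graph with two
non-adjacent nodes.

\begin{thm}\label{thm:main}
Let $\G$ be any directed graph without self-loops. Fix node dynamics and
cyclostationary inputs satisfying Assumptions~\ref{ass:node} and \ref{ass:nc},
an admissible pair $z_1,z_2$, and any phases $\theta_{kj}$. For generic
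magnitudes $r$, whenever the LDS \eqref{eq:lds} is stable, Algorithm 1 applied
to any outer factor $F$ of $\Phi$ returns
\begin{enumerate}[label=(\roman*),nosep]
\item the exact topology $\GT$;
\item the parents of $k$ and all the transfer functions $h_{kj}$, for every
node $k$ outside the exceptional components.
\end{enumerate}
The graph is computed from the two matrices $F(z_1),F(z_2)$ by a number of
arithmetic operations, zero tests and univariate root extractions that is
polynomial in $m$.
\end{thm}

\begin{proof}
Let $r$ satisfy Lemma~\ref{lem:orth}. By Lemma~\ref{lem:regular}(b), Step 1
finds the relation $\preceq$, and hence the components. The same lemma shows
that $q_k(\lambda)$ is supported in $\{j:j\preceq k\}$. A source with one node
has no incoming link, as the algorithm reports. Let $C$ be any other component.

\emph{Step 2: $C$ is not a source.} Let $J\ne\emptyset$ be the set of nodes
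outside $C$ that have a directed path to $C$. Every parent of a node of $J$
lies in $J$. So $M(z_2)$ is block triangular, and the rows of
$F(z_2)=M(z_2)^{-1}$ indexed by $J$ span exactly the vectors supported in $J$.
The list $\LL$ consists of the lines $q_k(\lambda)$, $k\in C$, orthogonal to
these rows. Such a line vanishes on $J$, so it is marked and supported in $C$.
By \eqref{eq:true}, $\LL$ contains $\delta_k$ for every $k\in C$.
Lemma~\ref{lem:sel} gives $\Sel(\LL)=\{\delta_k:k\in C\}$.

\emph{Step 3: $C$ is a source.} For each pair of orthogonal seeds $p,\tilde p$,
the algorithm forms
\begin{equation}\label{eq:list}
\LL(p,\tilde p)=\{p,\tilde p\}\cup
\{q_k(\lambda):k\in C,\ q_k(\lambda)\perp p,\ q_k(\lambda)\perp\tilde p\}.
\end{equation}
These lines are supported in $C$, and they are marked by
Lemma~\ref{lem:orth}(b). The pair is accepted if $\Sel(\LL(p,\tilde p))$
consists of $|C|$ pairwise orthogonal lines. By Lemma~\ref{lem:orth}(a), their
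supports are then $|C|$ disjoint nonempty subsets of $C$. So \emph{every}
accepted pair yields $\{\delta_k:k\in C\}$.

Suppose (E2) fails. Then there are two distinct nodes $i,l\in C$, each of which
lacks a link from some other node of $C$. By \eqref{eq:true}, $\delta_i$ and
$\delta_l$ are orthogonal seeds, and $\LL(\delta_i,\delta_l)$ contains
$\delta_k$ for all $k\in C$. By Lemma~\ref{lem:sel}, this pair is accepted.
Therefore, if no pair is accepted, (E2) holds. In that case all nodes of $C$
are pairwise adjacent, which is what the algorithm reports.

\emph{Step 4: matching lines with nodes.} The algorithm now holds the lines
$\delta_a$, $a\in C$, without their labels. By \eqref{eq:row} at
$\lambda=\lambda_a$, the line $\delta_a$ is eligible for $a$, so a perfect
matching exists. Suppose $\delta_a$ is eligible for $k\ne a$, through a value
$\lambda$. Entry $k$ of $\delta_aP(\lambda)$ is nonzero, so $\lambda\ne\lambda_a$
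and $b_{ak}\ne0$. The other entries vanish, so $b_{aj}=0$ for $j\ne k$. Thus
$k$ is the only parent of $a$.

Let the chosen matching assign $\delta_a$ to $\pi(a)$. If $\pi$ is the
identity, the algorithm reads $y=\delta_kM$ up to a scalar, and
$-y_j/y_k=h_{kj}$. Since $v_k(z_2)\ne0$, for $j\neq k$ we have $y_j(z_2)\ne0$
exactly when $j\to k$. All links entering the nodes of $C$ are then correct.

Otherwise $\pi$ has a cycle of length at least two, and each node $a$ on it has
$\pi(a)$ as its only parent. No edge enters the node set of this cycle from
outside. As $C$ is strongly connected, the cycle is all of $C$, and $C$ is a
source of type (E1). Row $a$ of $M(z_2)$ has support $\{a,\pi(a)\}$, so the
algorithm reports $a\to\pi(a)$ in place of $\pi(a)\to a$. The undirected edges
are still correct. This proves (i) and (ii).

Finally, every list has at most $2m^3$ members, and at most $4m^6$ pairs of
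seeds are tried. The members come from the common roots of polynomials of degree
less than $m$, formed from the adjugate of $P(\lambda)$. Eligibility is decided
by linear equations in $\lambda$, and bipartite matching takes polynomial time.
\end{proof}

\begin{rem}
The topology is also determined in the limit by estimated spectra. The graph
computation depends only on the Gram matrix $\Gamma=[A_1\ A_2]^*[A_1\ A_2]$.
Consider all admissible values $u_k(z_a),v_k(z_a)$ and all gains for which
$A_1,A_2$ are invertible and the conclusions of Lemma~\ref{lem:orth} hold. The
matrices $\Gamma$ that arise with a given topology form a semialgebraic set,
and by the proof above these sets are disjoint. So the signs of finitely many
fixed real polynomials in $\Gamma$ decide the topology. If
$\|\hat\Gamma_N-\Gamma\|=o(\epsilon_N)$ for a known sequence $\epsilon_N\to0$,
then rounding values of modulus below $\epsilon_N$ to zero gives the correct
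signs for all large $N$. This gives no bound on the sample size.
\end{rem}

\subsection{Relaxing Assumption~\ref{ass:node}: links with individual dynamics}

Theorem~\ref{thm:main} keeps the shared node dynamics and drops (C1). For
bidirected graphs, in which $j\to k$ implies $k\to j$, one can keep (C1) and
drop the shared dynamics. Let $h_{kj}=b_{kj}f_{kj}$ with arbitrary stable
filters $f_{kj}$. For $i\ne j$ define the $2\times2$ matrix
\[
\Gamma_{ij}=\big[(A_a^*A_c)_{ij}\big]_{a,c=1,2}.
\]

\begin{thm}\label{thm:rank}
Consider a stable bidirected LDS \eqref{eq:lds} satisfying (C1). Suppose that
$f_{kj}s_j/s_k$ is non-constant for each $(k,j)\in\E$. Choose $z_1,z_2\in\De$
at which each of these functions takes two different values, as almost every
pair does. For any phases and generic magnitudes of the gains, nodes $i\ne j$
are adjacent if and only if $\det\Gamma_{ij}\ne0$. If $\GT$ has no triangle,
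this holds for all nonzero gains.
\end{thm}

\begin{proof}
Put $w_{kj}=(M_{kj}(z_1),M_{kj}(z_2))$. By Lemma~\ref{lem:factor},
$\Gamma_{ij}=\sum_kw_{ki}^*w_{kj}$. If $i,j$ are not adjacent, only their
common children contribute. By (C1), the rank is at most one.

If $i,j$ are adjacent and have no common child, then
\[
\Gamma_{ij}=\begin{bmatrix}w_{ii}\\ w_{ji}\end{bmatrix}^*
\begin{bmatrix}w_{ij}\\ w_{jj}\end{bmatrix}.
\]
The ratio $M_{ji}/M_{ii}=-b_{ji}f_{ji}s_i/s_j$ takes different values at $z_1$
and $z_2$, so the first factor is invertible. So is the second, by the same
argument for $M_{ij}/M_{jj}$. This settles the triangle-free case.

For any adjacent pair, $\det\Gamma_{ij}$ is a polynomial in $r$. By the
computation above, it is nonzero when $r_{ij}=r_{ji}=1$ and all other
magnitudes are zero. It is therefore nonzero for generic $r$.
\end{proof}

\section{Results on test networks}\label{sec:results}

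The following examples are exact computations with $T=1$.

\medskip\noindent\underline{\it A network on which the phase test fails:}
Take the bidirected four-cycle $1-3-2-4-1$ with unit white inputs,
$g_1=g_3=1+z^{-1}/2$ and $g_2=g_4=1+\iota z^{-1}/2$. Every link has direct
feedthrough, and the LDS is stable for small gains. For the non-adjacent nodes
$1$ and $2$,
\[
(\Phi^{-1})_{12}=\overline{b_{31}}\,b_{32}\big(\tfrac54+\cos\omega\big)
+\overline{b_{41}}\,b_{42}\big(\tfrac54+\sin\omega\big).
\]
If the ratio of the two coefficients is not real, the phase varies with
$\omega$ for all magnitudes, and the phase test keeps the false edge $1-2$.
Theorem~\ref{thm:main} applies by case (i) after Assumption~\ref{ass:nc}. For
generic magnitudes it returns the four-cycle and all eight transfer functions.

\medskip\noindent\underline{\it Exceptional gains cannot be avoided:}
Let $\sigma=z^{-1}/20$, $L=\diag(1,4,1)$, and
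\[
Y=\begin{bmatrix}3&-2&0\\-2&2&-2\\0&-2&3\end{bmatrix},\qquad
O=\frac13\begin{bmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{bmatrix}.
\]
Then $O'O=I$ and $OY=LO+2I$. Put
\[
M=I+\sigma Y,\qquad \tilde M=OM=(I+\sigma L)O+2\sigma I .
\]
Both matrices and their diagonal entries have stable inverses. Through
\eqref{eq:M} they define two stable networks with the same spectrum
$(M^*M)^{-1}$. The first is a path, with $u_k=1+Y_{kk}\sigma$, $v_k=\sigma$ and
gains $2$. The second is a triangle, with $u_k=(1+(L_{kk}+6)\sigma)/3$,
$v_k=1+L_{kk}\sigma$ and gains $2/3$. Both satisfy Assumptions~\ref{ass:node}
and \ref{ass:nc}. So no method based on second moments can achieve
Theorem~\ref{thm:main}(i) for all gains.

\medskip\noindent\underline{\it Reversal of a cycle:}
Suppose the network is a directed cycle whose links have stable inverses.
Solving each equation for the parent gives a stable network on the reversed
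cycle, with reciprocal links and the same outputs. This exchanges the $u$'s and
the $v$'s up to constants, so both assumptions are preserved. This is the
reason for exception (E1). The ambiguity is familiar from static cyclic models
\cite{LSRH}. With static links it can also change the topology. In
\[
x_1=b_{12}x_2+e_1,\qquad x_2=b_{21}x_1+b_{23}x_3+e_2,\qquad x_3=e_3,
\]
solving the first equation for $x_2$ and the second for $x_1$ replaces the edge
$2-3$ by $1-3$, for all nonzero gains with $b_{12}b_{21}\neq1$.
Assumption~\ref{ass:nc} with $l=k$ excludes this.

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{ass:node} and \ref{ass:nc}, the time-averaged output
spectrum determines the topology of a complex-valued network on any directed
graph, for all phases and generic magnitudes of the gains. Outside the
exceptional source components it also determines every link. For bidirected
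networks satisfying (C1), shared node dynamics are unnecessary. We have not
determined whether Assumption~\ref{ass:nc} is needed for $l\ne k$, or when the
links in a component of type (E2) are identifiable. Finite-sample bounds and
latent nodes are not treated here.

\appendix

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

Let $G_a$, $a\ge0$, be the impulse response of $G$. It is absolutely summable,
and the inputs have bounded second moments. By dominated convergence,
\[
\bar R_x(n)=\sum_{a,c\ge0}G_a\,\bar R_e(n-a+c)\,G_c^* .
\]
The inputs are uncorrelated, so $\bar R_e$ has density $\diag(\phi_k)$. Hence
$\bar R_x$ has density $\Phi=F_0F_0^*$, where $F_0=G\diag(s_k)=M^{-1}$.

The entries of $F_0$ lie in $H^2(\De)$. Since $G$ and $I-H$ are stable,
$\det G$ is analytic in $\De$, and continuous and nonzero on its closure. So
$\log|\det G|$ has the mean value property. Each $\log|s_k|$ has it as well,
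and thus $F_0$ is outer. By uniqueness, any outer factor is $F=F_0U^*$ with $U$
unitary. \qed

\medskip
Periodicity was used only to ensure bounded second moments and the existence of
$\bar R_e$. Both theorems therefore extend to all inputs with these two
properties that meet the other conditions of Section~\ref{sec:model}.

\section{Pathological gains}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(a) By \eqref{eq:row}, $\det P(\lambda_k)$ is a polynomial in $r$. Its value at
$r=0$ is $\prod_lu_l(z_2)(\mu_l-\lambda_k)\ne0$.

(b) The matrices whose $(k,j)$ entry vanishes unless $j\preceq k$ form an
algebra. It contains $I$, $P(\lambda)$ and $A_2$, and by the Cayley--Hamilton
theorem it contains $Q(\lambda)$. So $Q_{kj}\equiv R_{kj}\equiv0$ unless
$j\preceq k$.

Now let $j\preceq k$, and fix $\lambda$ different from all the $\lambda_l$ and
$\mu_l$. The numerators $[\adj P(\lambda)]_{kj}$ and
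$[\adj P(\lambda)A_2]_{kj}$ are polynomials in $r$. It suffices to find one
point of $\mathbb R^{\E}$ at which they are nonzero. For $j=k$ only the first
is needed, and we take $r=0$.

For $j\ne k$, take a simple directed path $j\to i\to\dots\to k$, where $i=k$ is
allowed. Let $r$ be $1$ on its edges and $0$ elsewhere. After reordering the
nodes, $P=P(\lambda)$ is bidiagonal, with nonzero entries on the diagonal and
along the path. Hence $P$ is invertible, $Q_{kj}\ne0$ and $Q_{ki}\ne0$.
Column $j$ of $P$ has just two nonzero entries, so $(QP)_{kj}=0$ reads
\[
Q_{kj}M_{jj}(z_2)(\mu_j-\lambda)+Q_{ki}M_{ij}(z_2)(\lambda_i-\lambda)=0 .
\]
Using this to eliminate $Q_{kj}$, we obtain
\[
R_{kj}=Q_{kj}M_{jj}(z_2)+Q_{ki}M_{ij}(z_2)
=Q_{ki}M_{ij}(z_2)\,\frac{\mu_j-\lambda_i}{\mu_j-\lambda},
\]
which is nonzero because the pair $z_1,z_2$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
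Let $\mathcal N$ be the set of regular $r$ at which (a) or (b) fails. It is
defined by polynomial equations, inequalities and quantifiers over real
variables. By the Tarski--Seidenberg theorem it is semialgebraic, and a
semialgebraic set of measure zero lies in the zero set of a nonzero polynomial
\cite{BCR}. By Lemma~\ref{lem:regular}, it suffices to show that $\mathcal N$
has measure zero. The sets to which we apply Fubini's theorem below are
semialgebraic for the same reason, and so are measurable.

\emph{Scaling.} For $d\in(0,\infty)^m$ put $D=\diag(d)$ and
$r^d_{kj}=r_{kj}d_j/d_k$. Passing from $r$ to $r^d$ keeps the phases, the $g_k$
and the $\phi_k$. It replaces each matrix $X\in\{M,P,Q,R\}$ by $D^{-1}XD$.
Regularity, the marked pairs, the pairs that give seeds, and all supports are
therefore unchanged. The row $q_k(\lambda)$ becomes $d_k^{-1}q_k(\lambda)D$. So
$q_k(\lambda)$ and $q_l(\nu)$ are orthogonal at $r^d$ exactly when
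\begin{equation}\label{eq:ip}
\sum_{c=1}^m d_c^2\,Q_{kc}(\lambda)\overline{Q_{lc}(\nu)}=0,
\end{equation}
where $Q$ is computed at $r$. Fix a regular $r$. We show that
$r^d\notin\mathcal N$ for almost every $d$.

\emph{Part (a).} Lines with disjoint supports are orthogonal. If two marked
lines have intersecting supports, the left side of \eqref{eq:ip} is a nonzero
polynomial in $d$. There are finitely many marked pairs, so (a) holds at $r^d$
for almost every $d$.

\emph{Part (b).} Let $p,\tilde p$ be seeds of a source $C$ at $r$, with supports
$Z,\tilde Z$. These are nonempty subsets of $C$. By part (a), we need only
consider the case $Z\cap\tilde Z=\emptyset$. For $k\in C$, the two
orthogonality conditions at $r^d$ are
\[
f(\lambda):=\sum_{c\in Z}d_c^2\,Q_{kc}(\lambda)\overline{p_c}=0,\qquad
\tilde f(\lambda):=\sum_{c\in\tilde Z}d_c^2\,Q_{kc}(\lambda)
\overline{\tilde p_c}=0 .
\]
They involve disjoint sets of variables, $d_Z$ and $d_{\tilde Z}$. If
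$(k,\lambda)$ is unmarked, then $Q_{kc}(\lambda)\ne0$ for all $c\in C$. In that
case $f(\lambda)$ is a nonzero polynomial in $d_Z$, and $\tilde f(\lambda)$ is
a nonzero polynomial in $d_{\tilde Z}$.

Apply this first to one fixed unmarked value of $\lambda$. It shows that, for
almost every $d_Z$, the rational function $f$ is not identically zero. Fix such
a $d_Z$. Then $f$ has finitely many zeros, and they do not depend on
$d_{\tilde Z}$. At each unmarked zero, $\tilde f$ is nonzero for almost every
$d_{\tilde Z}$. By Fubini's theorem, for almost every $d$ all common zeros of
$f$ and $\tilde f$ are marked. There are finitely many choices of
$C,p,\tilde p,k$, so (b) holds at $r^d$ for almost every $d$.

\emph{Conclusion.} If $r$ is not regular, then no $r^d$ lies in $\mathcal N$.
So $\{(r,d):r^d\in\mathcal N\}$ has measure zero. By Fubini's theorem there is
a $d$ for which $\{r:r^d\in\mathcal N\}$ has measure zero. The map
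$r\mapsto r^d$ is a linear bijection of $(0,\infty)^{\E}$, so $\mathcal N$ has
measure zero.
\end{proof}

\section{Algorithm 1}\label{app:alg}

\noindent\textbf{Input:} An outer factor $F$ of $\Phi$, and points
$z_1,z_2\in\De$.\\
\textbf{Output:} The topology, with directions and transfer functions from
Step 4.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Form the matrices \eqref{eq:pencil}. Declare $j\preceq k$ if $j=k$ or
$R_{kj}\not\equiv0$, and find the components. A source with one node has no
parents. Process every other component $C$ as follows.
\item If $C$ is not a source, let $J$ be the set of $j\notin C$ with
$j\preceq k$ for $k\in C$. Let $\LL$ be the set of lines $q_k(\lambda)$,
$k\in C$, that are orthogonal to row $j$ of $F(z_2)$ for all $j\in J$. Put
$\mathcal B=\Sel(\LL)$.
\item If $C$ is a source, form the list \eqref{eq:list} for each pair of
orthogonal seeds $p,\tilde p$. Accept the first pair for which
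$\mathcal B=\Sel(\LL(p,\tilde p))$ consists of $|C|$ pairwise orthogonal lines.
If no pair is accepted, declare all nodes of $C$ pairwise adjacent and skip
Step 4 for $C$.
\item Find a perfect matching between $\mathcal B$ and $C$ in which each line
is eligible for its node. If $p$ is matched with $k$, put $y(z)=pF(z)^{-1}$.
For each $j\ne k$ with $y_j(z_2)\ne0$, report the edge $j\to k$ with transfer
function $-y_j/y_k$.
\end{enumerate}

\end{document}
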